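# Relaxing Multilinear Monomials by Univariate Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxations of $z=x_1\cdots x_n$ on $[-1,1]^n$ in which the product is written once as a sum of univariate polynomials in linear forms, and each term is replaced by its exact convex and concave envelopes. The *loss* is the width of the relaxation at the centre of the box, divided by that of the convex hull. If the terms are powers of affine forms, of any number and degree, the least loss is exactly $\gamma_n n^n/n!$, with an explicit $\gamma_n\in[1/4,1/2]$. If they are arbitrary polynomials of degree at most $D$, the loss is at least $\frac1{12}\exp(n^3/(513D^2))$. We prove nonconstructively that this exponent is correct up to a factor $O(\log^2(2D/n))$ for $n\le D\le n^{3/2}$, and that the least loss tends to 1 when $D/(n^{3/2}\log n)\to\infty$. The degree needed for bounded loss is therefore $n^{3/2}$, up to a logarithmic factor.

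**Key words:** Monomial, Odd degree, Convex envelope, Ridge function, Global optimization

## 1. Introduction

Spatial Branch-and-Bound codes usually relax a nonconvex function by rewriting it in terms of simple functions whose envelopes are known (Smith and Pantelides, 1999). Liberti and Pantelides (2003) added $x^{2k+1}$, on an interval containing zero, to this list. They proved that their relaxation is the tightest possible, and showed that it improves on a reformulation through bilinear products. Envelopes of arbitrary univariate polynomials can also be computed (see, e.g., Li et al., 2026).

In one variable there is nothing left to tighten. However, every multivariate polynomial is a linear combination of powers of linear forms, so these envelopes also give relaxations in several variables. Such a representation is far from unique, and one may ask how tight the best one is. We consider the product $x_1\cdots x_n$ on $[-1,1]^n$, whose convex hull is known and serves as a benchmark (Luedtke et al., 2012; Adams et al., 2019).

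The closest earlier result is the classical polarization constant: a representation of the product by $n$th powers of linear forms has terms whose maximum moduli add up to at least $n^n/n!$, and this is attained (see Dineen, 1999, Chapter 1). At least $2^{n-1}$ terms are needed (Ranestad and Schreyer, 2011). More general sums of univariate functions of linear forms have been widely studied as approximants (Barron, 1993; Pinkus, 2015), including for the product (Shapira, 2023). We know of no result on how the tightness of an exact polynomial representation depends on its degree.

In this article, we first determine the best relaxation obtainable from powers of affine forms (Theorem 3.2). For odd $n$ its loss is expressed through the tangent constant of Liberti and Pantelides. The loss is $9/8$ for trilinear terms and grows like $e^n/\sqrt{8\pi n}$. We then allow arbitrary polynomials of degree $D$. The loss remains exponential whenever $D=O(n)$, and is unbounded whenever $D=o(n^{3/2})$ (Theorem 4.2). Nevertheless, it tends to 1 once $D$ grows faster than $n^{3/2}\log n$ (Theorem 5.4). No restriction is placed on the number of terms, so these results concern tightness and not computational cost.

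## 2. Statement of the problem

Let $n\ge2$ and $f(x)=x_1\cdots x_n$. For a univariate polynomial $g$, let $\|g\|$ be its maximum modulus on $[-1,1]$, and let $\operatorname{vex}g$ and $\operatorname{cav}g$ be its convex and concave envelopes there. Logarithms are natural.

A *reformulation* is a finite identity

$$f(x)=\sum_j g_j(a_j\cdot x),\qquad a_j\in\mathbb R^n,\quad \|a_j\|_1=1, \tag{1}$$

where the $g_j$ are real polynomials. The normalization costs no generality, and makes $[-1,1]$ the exact range of $a_j\cdot x$ on the box. The *degree* of (1) is $\max_j\deg g_j$, which is at least $n$. Its relaxation is

$$l(x):=\sum_j\operatorname{vex}g_j(a_j\cdot x)\ \le\ z\ \le\ u(x):=\sum_j\operatorname{cav}g_j(a_j\cdot x). \tag{2}$$

The vertices at which $f=1$ have barycentre 0, as do those at which $f=-1$. Hence the convex hull of the graph of $f$ has width 2 at the centre, and we define the *loss* of (1) as

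$$\Gamma=\frac{u(0)-l(0)}2=\frac12\sum_j\omega(g_j)\ \ge 1,\qquad \omega(g):=\operatorname{cav}g(0)-\operatorname{vex}g(0).$$

Section 6 shows that $\Gamma$ also measures the volume of (2). For integers $D\ge n$, let $\Gamma_{n,D}$ be the infimum of the loss over reformulations of degree at most $D$. Note that one identity supplies both sides of (2), and that no other constraints on $z$ are added.

We shall repeatedly use Jensen's inequality: if $\mu$ is a probability measure on $[-1,1]$ with mean $t$, then

$$\operatorname{vex}g(t)\le\int g\,d\mu\le\operatorname{cav}g(t). \tag{3}$$

## 3. Reformulation in terms of powers

In a *power reformulation*, each $g_j$ has the form $c(t+s)^p$, where $c,s\in\mathbb R$ and the integer $p\ge0$ may depend on $j$. An example is the polarization identity

$$f(x)=\frac{n^n}{n!}\,2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}\varepsilon_1\cdots\varepsilon_n\Big(\frac{\varepsilon\cdot x}{n}\Big)^n. \tag{4}$$

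Put $\gamma_n=\omega(t^n)/2$. For even $n$ we have $\gamma_n=1/2$, and we set $\varrho=1/2$. For $n=2k+1$, let $-\varrho\in(-1,0)$ be the unique real root $r_k$ of $1+2t+\dots+2kt^{2k-1}$. Equations (13) and (15) of Liberti and Pantelides (2003) give

$$\gamma_n=\operatorname{cav}(t^n)(0)=\frac{\varrho-\varrho^n}{1+\varrho}<\frac12.$$

By (3), $\gamma_n\ge(y-y^n)/(1+y)$ for every $y\in(0,1)$. Thus $\gamma_n\ge1/4$ and $\gamma_n\to1/2$.

Let $\mathcal M$ be the set of probability measures with mean zero supported on $\{0,\pm\varrho,\pm1\}$.

LEMMA 3.1. *For every $g(t)=c(t+s)^p$ there are $\mu,\mu'\in\mathcal M$ such that*

$$\int g\,d\mu-\int g\,d\mu'\ \ge\ 2\gamma_n\frac{|g^{(n)}(0)|}{n!}.$$

*Proof.* The claim is trivial if $g^{(n)}(0)=0$. By scaling, reflection and exchange of the two measures, we may assume that $c=1$, $s\ge0$ and $p\ge n$. The coefficients $\beta_i=\binom pi s^{p-i}$ of $g$ are then nonnegative, and the right hand side is $2\gamma_n\beta_n\le\beta_n$.

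The pair $\mu=(\delta_1+\delta_{-1})/2$, $\mu'=\delta_0$ gives the difference $\beta_2+\beta_4+\cdots$. This suffices for even $n$. It also suffices for odd $n$ and $p>n$, because

$$\beta_{n-1}+\beta_{n+1}\ge2\sqrt{\beta_{n-1}\beta_{n+1}}=2\beta_n\sqrt{\frac{n(p-n)}{(n+1)(p-n+1)}}\ge2\beta_n\sqrt{\frac38}\ge\beta_n.$$

For odd $n$ and $p=n$, take $\mu=(\varrho\delta_1+\delta_{-\varrho})/(1+\varrho)$ and let $\mu'$ be its reflection. The difference is

$$2\sum_{i\text{ odd}}\beta_i\frac{\varrho-\varrho^i}{1+\varrho}\ge2\gamma_n\beta_n.\qquad\square$$

THEOREM 3.2. *The least loss of a power reformulation is $\gamma_n n^n/n!$, and it is attained by (4).*

*Proof.* Applying $\partial_1\cdots\partial_n$ to (1) at the origin gives $1=\sum_jg_j^{(n)}(0)\prod_ia_{ji}$. Since $\prod_i|a_{ji}|\le n^{-n}$ by the arithmetic-geometric mean inequality,

$$\sum_j|g_j^{(n)}(0)|\ge n^n. \tag{5}$$

Lemma 3.1 and (3) give $\omega(g_j)\ge2\gamma_n|g_j^{(n)}(0)|/n!$. Summing proves the lower bound. The loss of (4) is $(n^n/n!)\,\omega(t^n)/2$, which equals this bound. □

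*Table 1.* Least loss of a power reformulation (rounded).

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| loss | 1 | 1.125 | 5.33 | 8.50 | 32.4 | 59.6 | 208 | 415 |

For powers, the error stays exponential even if a reformulation is chosen for its underestimator alone. Intersecting several such relaxations therefore cannot remove it.

PROPOSITION 3.3. *Every power reformulation satisfies $l(0)\le-\frac23\gamma_n(n/2)^n/n!$.*

*Proof.* Let $X=Y\varepsilon$, where $Y$ and $\varepsilon$ are independent and uniform on $\{0,\varrho,1\}$ and $\{\pm1\}^n$. The variable $a_j\cdot X$ has mean zero, and takes each of the values $0,\pm\varrho,\pm1$ with probability at least $q=2^{-n}/3$.

Let $\mu,\mu'$ be given by Lemma 3.1 for $g_j$. The law of $a_j\cdot X$ is then $q\mu+(1-q)\nu$ for a probability measure $\nu$ on $[-1,1]$ with mean zero. Applying (3) to $\nu$ and $\mu'$,

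$$\mathbb E\,g_j(a_j\cdot X)\ge\operatorname{vex}g_j(0)+q\Big(\int g_j\,d\mu-\int g_j\,d\mu'\Big).$$

Sum over $j$, and use (5) and $\mathbb Ef(X)=0$. □

## 4. A lower bound for polynomials of bounded degree

General polynomials can oscillate, so their derivatives at the origin are no longer controlled as in Lemma 3.1. We use instead the fact that (1) remains valid outside the box. Put

$$\delta=\frac{n^2}{512D^2},\qquad T(P)=2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}\varepsilon_1\cdots\varepsilon_n\,P\big((1+\delta)\varepsilon\big).$$

Then $T(f)=(1+\delta)^n$, and $T$ vanishes on affine functions.

Bernstein's growth inequality states that a polynomial of degree at most $D$ satisfies $|g(z)|\le e^{Dy}\|g\|$ for $z\in\mathbb C$, where $y\ge0$ and $\cosh y=(|z-1|+|z+1|)/2$. Since $\cosh y\ge1+y^2/2$, it implies

$$|g(z)|\le e^{D\sqrt{2d}}\,\|g\|\quad\text{if }\operatorname{dist}(z,[-1,1])\le d. \tag{6}$$

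LEMMA 4.1. *If $\deg g\le D$ and $\|a\|_1=1$, then $|T(g(a\cdot x))|\le3\|g\|$.*

*Proof.* We may assume that $\|g\|=1$ and $0\le a_1\le\dots\le a_n$. Put $m=\lfloor n/2\rfloor\ge n/3$.

First suppose that $a_1+\dots+a_m\le2\delta$, and put $b_i=(1+\delta)a_i$. Fix $\varepsilon_{m+1},\dots,\varepsilon_n$. The signed average over the first $m$ signs is an iterated central difference. It equals $b_1\cdots b_m$ times an average of $g^{(m)}$ over points of $[-1-\delta,1+\delta]$.

At these points, Cauchy's estimate with radius $8\delta$ and (6) with $d=9\delta$ give $|g^{(m)}|\le m!\,(8\delta)^{-m}e^{3n/16}$. Also $b_1\cdots b_m\le(4\delta/m)^m$. Therefore

$$|T(g(a\cdot x))|\le2^{-m}e^{3n/16}\le1,$$

since $(\log2)/3>3/16$.

Now suppose that $a_1+\dots+a_m>2\delta$. Then $a_i>2\delta/(n-m)$ for all $i>m$. If $(1+\delta)\,a\cdot\varepsilon>1$, then $a\cdot\varepsilon>1-\delta$, so the coefficients with $\varepsilon_i=-1$ add up to less than $\delta/2$. Hence fewer than a quarter of the last $n-m$ signs are negative. By Hoeffding's inequality, this holds for a fraction at most $e^{-(n-m)/8}\le e^{-n/16}$ of all sign vectors. The same bound applies to the event $(1+\delta)\,a\cdot\varepsilon<-1$.

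On these two events $|g|\le e^{n/16}$ by (6) with $d=\delta$, and elsewhere $|g|\le1$. The average of $|g|$ is thus at most 3. □

THEOREM 4.2. *For all $D\ge n\ge2$,*

$$\Gamma_{n,D}\ \ge\ \frac1{12}\exp\Big(\frac{n^3}{513D^2}\Big).$$

*Proof.* The function $w_j=\operatorname{cav}g_j-\operatorname{vex}g_j$ is concave and nonnegative, so $w_j(t)\le w_j(t)+w_j(-t)\le2\omega(g_j)$. Both $g_j$ and its secant over $[-1,1]$ lie between the two envelopes. Their difference $h_j$ therefore satisfies $\|h_j\|\le2\omega(g_j)$. By Lemma 4.1,

$$(1+\delta)^n=\sum_jT(h_j(a_j\cdot x))\le6\sum_j\omega(g_j)=12\,\Gamma.$$

Finally, $\log(1+\delta)\ge\delta/(1+\delta)\ge n^2/(513D^2)$. □

## 5. Reformulations of high degree

We now show that the exponent in Theorem 4.2 is nearly the right one. On $[-1,1]$, the function $t$ agrees with a triangular wave whose Fourier coefficients have absolute sum 1. Multiplying $n$ such series writes $f$ on the box as an infinite sum of sinusoids of linear forms, with total amplitude 1. Replacing the sinusoids by polynomials destroys the identity, however. We deal with this difficulty in the dual problem.

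### 5.1. THE DUAL PROBLEM

For a real polynomial $P(x)$ of degree at most $D$, let $\|P\|_*$ be the infimum of $\sum_j\|g_j\|$ over all representations $P=\sum_jg_j(a_j\cdot x)$ with $\|a_j\|_1=1$ and $\deg g_j\le D$. This is finite because powers of linear forms span the polynomials, and it is a norm. Since $\omega(g)\le2\|g\|$, and by (4),

$$\Gamma_{n,D}\le\|f\|_*\le n^n/n!\le e^n. \tag{7}$$

By the Hahn–Banach theorem there is a linear functional $L$ with $L(f)=\|f\|_*$ and $|L(P)|\le\|P\|_*$ for all $P$. Extend it linearly to complex polynomials. Then

$$|L(g(a\cdot x))|\le\|g\|\qquad(g\in\mathbb C[t],\ \deg g\le D,\ a\in\mathbb R^n,\ \|a\|_1\le1). \tag{8}$$

To see this, rescale $a$, multiply $g$ by a unimodular constant that makes the value of $L$ real, and take the real part of $g$.

Let $E(t)=\sum_{j\le D}t^j/j!$. For complex $t$ with $|t|\le D/8$,

$$|e^t-E(t)|\le\sum_{j>D}(e/8)^j\le2^{-D}. \tag{9}$$

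Define a polynomial on $\mathbb C^n$ by $F(\zeta)=L(E(i\zeta\cdot x))$, and put $B=1+2^{-D}$. The definition gives the first of the following relations, and (8) and (9) give the second:

$$|\partial_1\cdots\partial_nF(0)|=\|f\|_*,\qquad |F(\xi)|\le B\quad(\xi\in\mathbb R^n,\ \|\xi\|_1\le D/8). \tag{10}$$

### 5.2. GROWTH IN COMPLEX DIRECTIONS

We need a result of Logan and Shepp (1975); see also Dunkl and Xu (2014, Section 2.3). Let $U_m$ be the Chebyshev polynomial of the second kind, for which $\|U_m\|=m+1$. The polynomials

$$U_m\Big(v_1\cos\frac{j\pi}{m+1}+v_2\sin\frac{j\pi}{m+1}\Big),\qquad0\le j\le m\le D, \tag{11}$$

form an orthonormal basis of the bivariate polynomials of degree at most $D$, for the normalized area measure on the unit disc.

LEMMA 5.1. *Let $0<R\le D/32$ and*

$$\tau=1+\frac{256R^2}{D^2}+\frac{80\log(D+1)}D.$$

*Then $|F(\zeta)|\le B\,e^{\tau\|\operatorname{Im}\zeta\|_1}$ for all $\zeta\in\mathbb C^n$ with $\|\zeta\|_1\le R$.*

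*Proof.* Write $\zeta=\Lambda\beta+ih\alpha$, where $\alpha,\beta$ are real, $\|\alpha\|_1=\|\beta\|_1=1$ and $0\le\Lambda,h\le R$. Put $G(z)=F(\Lambda\beta+z\alpha)$ and $Z=D/20$. By (10), $|G|\le B$ on $[-Z,Z]$.

Choose $\phi\in(0,\pi/6]$ with $\sin\phi=16R/D$, and set

$$\sigma=\frac1{\cos\phi}\le1+\sin^2\phi\le\frac54,\qquad v(x)=\big((\alpha\cdot x)\cos\phi,\ (\beta\cdot x)\sin\phi\big).$$

For a Euclidean unit vector $b\in\mathbb R^2$, the form $b\cdot v(x)$ has coefficients of absolute sum at most $|b_1|\cos\phi+|b_2|\sin\phi\le1$. Thus (8) applies to each polynomial (11) composed with $v(x)$.

Expand a complex bivariate polynomial $Q$ of degree at most $D$ in the basis (11). Each coefficient is bounded by the maximum of $|Q|$ on the disc, so

$$|L(Q(v(x)))|\le(D+1)^3\max_{v_1^2+v_2^2\le1}|Q(v)|.$$

Apply this to $Q(v)=E\big(i\sigma zv_1+i\Lambda v_2/\sin\phi\big)$ with $z\in\mathbb C$, $|z|\le Z$. Then $L(Q(v(x)))=G(z)$. On the disc, the argument of $E$ has modulus at most $D/16+D/16$. Hence (9) gives

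$$|G(z)|\le B(D+1)^3e^{\sigma|\operatorname{Im}z|}.$$

It remains to remove the factor $(D+1)^3$. On the upper half-disc of radius $Z$, the function $G(z)e^{i\sigma z}/B$ is bounded by 1 on the diameter and by $(D+1)^3$ on the arc. The harmonic measure of the arc at $ih$ is $\frac4\pi\arctan(h/Z)\le4h/(\pi Z)$. The maximum principle therefore gives

$$|G(ih)|\le B\exp\Big(\sigma h+\frac{12h\log(D+1)}{\pi Z}\Big)\le Be^{\tau h}.\qquad\square$$

### 5.3. A BERNSTEIN INEQUALITY ON A BALL

If Lemma 5.1 held on all of $\mathbb C^n$, Bernstein's inequality for functions of exponential type would give $\|f\|_*\le B\tau^n$. We show that a ball of radius slightly larger than $n$ is almost as good. The first step is a truncated form of the classical interpolation proof of that inequality (Boas, 1954, Chapter 11).

LEMMA 5.2. *There is an absolute constant $C_1>0$ with the following property. Let $\rho$ be a positive integer multiple of $\pi$, and let $0<\theta\le5/\rho$. If $\varphi$ is entire and $|\varphi(z)|\le e^{|\operatorname{Im}z|+4\theta|z|}$ for $|z|\le\rho$, then*

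$$|\varphi'(0)|\le1+3/\rho+C_1\theta\log\rho.$$

*Proof.* Let $\lambda$ range over the zeros of $\cos z$. The residue theorem gives

$$\varphi'(0)=\sum_{|\lambda|<\rho}\frac{\varphi(\lambda)\sin\lambda}{\lambda^2}+\frac1{2\pi i}\oint_{|z|=\rho}\frac{\varphi(z)}{z^2\cos z}\,dz.$$

On the circle, $|\cos z|\ge e^{|\operatorname{Im}z|}/3$. Indeed, for $z=s+iy$ we have $|\cos z|^2=\cos^2s+\sinh^2y$. The second term suffices if $|y|\ge1$. Otherwise $0\le\rho-|s|\le1/\pi$, and $|\cos s|>0.94>e/3$.

For $0\le t\le\rho$ we have $e^{4\theta t}\le1+A\theta t$, with $A=4e^{20}$. Hence

$$|\varphi'(0)|\le\sum_{|\lambda|<\rho}\frac{1+A\theta|\lambda|}{\lambda^2}+\frac{3(1+A\theta\rho)}\rho.$$

The claim follows from $\sum_\lambda\lambda^{-2}=1$, $\sum_{|\lambda|<\rho}|\lambda|^{-1}=O(\log\rho)$ and $\log\rho>1$. □

LEMMA 5.3. *There are absolute constants $C_0,N_0$ such that the following holds for every real $N\ge N_0$. If $H$ is entire on $\mathbb C^n$ and*

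$$|H(\zeta)|\le e^{\|\operatorname{Im}\zeta\|_1} \tag{12}$$

*for $\|\zeta\|_1\le C_0(n+N)\log N$, then $|\partial_1\cdots\partial_nH(0)|\le e^{4n/N}$.*

*Proof.* Put $C_0=6+4C_1$ and $K=C_0\log N$. Choose $N_0\ge4$ so that $K\le N$ for all $N\ge N_0$. We prove by induction on $j$ that, for every $b\ge0$, an entire function on $\mathbb C^j$ satisfying (12) for $\|\zeta\|_1\le Kj+b$ also satisfies

$$|\partial_1\cdots\partial_jH(0)|\le\exp\big(3j/N+Ne^{-b/N}\big). \tag{13}$$

The lemma is then obtained by taking $j=n$ and $b=2N\log N$.

For $j=0$, the function $H$ is a constant of modulus at most 1. For $j\ge1$, put

$$\theta=e^{-b/N},\qquad r=\min\{N,1/\theta\},\qquad\rho=\pi\lceil r/\pi\rceil.$$

We have $r\le b+1$. This is clear if $b\ge N$, and otherwise $e^{b/N}\le1+2b/N$. Since $\rho\le r+\pi$, it follows that $\rho\le b+K$, $\rho\le2N$ and $\theta\rho\le5$.

Fix $|z|\le\rho$. The function $e^{-|\operatorname{Im}z|}H(\cdot,z)$ satisfies the inductive hypothesis with $b'=b+K-|z|\ge0$. For $0\le s\le2$ and $0\le t\le1$ we have $e^{s-t}\le e^s+e^{-t}-1\le1+4s-t/2$. Taking $s=|z|/N$ and $t=K/N$ gives

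$$Ne^{-b'/N}\le N\theta+4\theta|z|-\theta K/2.$$

Thus $\varphi(z)=\partial_1\cdots\partial_{j-1}H(0,z)$ satisfies

$$|\varphi(z)|\le\exp\Big(\frac{3(j-1)}N+N\theta-\frac{\theta K}2\Big)\,e^{|\operatorname{Im}z|+4\theta|z|}.$$

Lemma 5.2 now gives (13), because

$$\frac3\rho+C_1\theta\log\rho\le\frac3N+\theta(3+2C_1\log N)\le\frac3N+\frac{\theta K}2.\qquad\square$$

### 5.4. THE UPPER BOUND

THEOREM 5.4. *There is an absolute constant $C$ such that, for all $D\ge n\ge2$,*

$$\log\Gamma_{n,D}\le C\,\frac{n^3}{D^2}\log^2\frac{2D}n\qquad\text{if }D\le n^{3/2}, \tag{14}$$

$$\log\Gamma_{n,D}\le C\,n\Big(\frac{\log D}D\Big)^{2/3}\qquad\text{if }D\ge n^{3/2}\log n. \tag{15}$$

*In particular, $\Gamma_{n,D}$ is bounded for $D\ge n^{3/2}\log n$, and tends to 1 when $D/(n^{3/2}\log n)\to\infty$.*

*Proof.* Suppose that

$$N\ge N_0,\qquad R:=C_0(n+N)\log N\le D/32. \tag{16}$$

By Lemma 5.1, the function $H(\zeta)=F(\zeta/\tau)/B$ satisfies the hypothesis of Lemma 5.3. Together with (10), this gives $\|f\|_*\le B\tau^ne^{4n/N}$. By (7),

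$$\log\Gamma_{n,D}\le2^{-D}+\frac{4n}N+\frac{256nR^2}{D^2}+\frac{80n\log(D+1)}D. \tag{17}$$

For (14), put $\kappa=D/n\le\sqrt n$ and $N=\kappa^2$. Then $R\le4C_0n\log\kappa$, so (16) holds once $\kappa$ exceeds an absolute constant. The third term of (17) is $O(n\kappa^{-2}\log^2\kappa)$. The others are $O(n\kappa^{-2})$, because $\kappa^2\le n$ and $\kappa\log(D+1)=O(n)$. For bounded $\kappa$, (14) follows from (7).

For (15), put $N=(D/\log D)^{2/3}$. Then $n\le3N$, as one checks separately for $D\le n^3$ and $D>n^3$. Hence $R=O(N\log D)$ and $R^2/D^2=O(1/N)$. Once $D$ exceeds an absolute constant, (16) holds and every term of (17) is $O(n/N)$. For bounded $D$, (15) follows from (7). □

For $D=\lceil n^\alpha\rceil$ with $\alpha$ fixed, Theorems 4.2 and 5.4 give

$$\Gamma_{n,D}=\begin{cases}\exp\big(n^{3-2\alpha+o(1)}\big)&\text{if }1\le\alpha<3/2,\\ 1+o(1)&\text{if }\alpha>3/2.\end{cases}$$

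## 6. Comparison to the convex hull

The convex hull of the graph of $f$ is the parity polytope (see Adams et al., 2019). It is the cube $[-1,1]^{n+1}$ with $2^n$ nonoverlapping corner simplices removed, each containing a fraction $1/(n+1)!$ of the volume. On this box, repeated use of bilinear envelopes gives the hull exactly (Luedtke et al., 2012). Theorem 3.2 thus reverses, for products of three or more variables, the ranking that Liberti and Pantelides found in one variable.

### 6.1. VOLUME

PROPOSITION 6.1. *Let $V$ be the volume of (2) divided by the volume of the convex hull. Then*

$$\frac\Gamma2\le V\le\frac{\Gamma}{1-2^n/(n+1)!}.$$

*Proof.* Since $u-l$ is concave, its mean over the box is at most its central value $2\Gamma$. Each $w_j=\operatorname{cav}g_j-\operatorname{vex}g_j$ satisfies $w_j(t)\ge(1-|t|)\,\omega(g_j)$ by concavity, and $|a_j\cdot x|$ has mean at most $1/2$. Hence $u-l$ has mean at least $\Gamma$. The corresponding mean for the hull is $2(1-2^n/(n+1)!)$. □

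The lower bounds on the loss therefore hold for volume up to a factor 2. As $n\to\infty$, the best volume ratio tends to 1 if $D/(n^{3/2}\log n)\to\infty$.

### 6.2. POINTWISE ERROR

This convergence cannot be made uniform, whatever the degree. The proof uses the symmetrized matrix substitution known as the Weyl calculus (Anderson, 1969).

PROPOSITION 6.2. *At $\bar x=(\frac12,\frac12,1,\dots,1)$, the underestimator of every reformulation lies at least $1/2$ below the convex envelope of $f$.*

*Proof.* The inequality $f(x)\ge\sum_ix_i-(n-1)$ holds at the vertices, and so on the whole box by multilinearity. The envelope at $\bar x$ is therefore at least 0. Define

$$A_1=\frac12\begin{pmatrix}1&\sqrt3\\ \sqrt3&-1\end{pmatrix},\qquad A_2=\frac12\begin{pmatrix}1&-\sqrt3\\ -\sqrt3&-1\end{pmatrix},\qquad A_3=\dots=A_n=I.$$

Let $W$ be the linear map that sends 1 to $I$, and $x_{i_1}\cdots x_{i_p}$ to the average of the products of $A_{i_1},\dots,A_{i_p}$ in all orders. Then

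$$W(g(a\cdot x))=g\Big(\sum_ia_iA_i\Big),\qquad W(f)=\frac{A_1A_2+A_2A_1}2=-\frac12I.$$

If $\|a\|_1=1$, the symmetric matrix $A=\sum_ia_iA_i$ has its eigenvalues in $[-1,1]$. By the spectral theorem, the entry $g(A)_{11}$ is the integral of $g$ against a probability measure on $[-1,1]$ with mean $A_{11}=a\cdot\bar x$. Applying $W$ to (1) and using (3) gives $l(\bar x)\le-1/2$. □

## 7. Conclusion

We have determined the least loss with which envelopes of univariate powers can relax $x_1\cdots x_n$ on $[-1,1]^n$. It is exponential in $n$, and neither shifts nor higher powers reduce it. Envelopes of general univariate polynomials bring the loss down to $1+o(1)$. For bounded loss, degree of order $n^{3/2}$ is necessary and degree of order $n^{3/2}\log n$ is sufficient. We have not closed this logarithmic gap. Nor have we determined the degree needed when the underestimator and the overestimator may come from different reformulations, a case that Theorem 4.2 does not cover.

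## References

Adams, W., Gupte, A. and Xu, Y. (2019), Error bounds for monomial convexification in polynomial optimization, *Mathematical Programming* 175, 355–393.

Anderson, R. F. V. (1969), The Weyl functional calculus, *Journal of Functional Analysis* 4, 240–267.

Barron, A. R. (1993), Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Transactions on Information Theory* 39, 930–945.

Boas, R. P. (1954), *Entire Functions*. Academic Press, New York.

Dineen, S. (1999), *Complex Analysis on Infinite Dimensional Spaces*. Springer, London.

Dunkl, C. F. and Xu, Y. (2014), *Orthogonal Polynomials of Several Variables*. 2nd edition, Cambridge University Press, Cambridge.

Li, T., Ovalle, D., Poczos, B., Laird, C., Grossmann, I. and Peña, J. (2026), Efficient convexification of Kolmogorov-Arnold networks with polynomial functional forms via a continuous Graham scan approach, arXiv:2604.03871.

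Liberti, L. and Pantelides, C. C. (2003), Convex envelopes of monomials of odd degree, *Journal of Global Optimization* 25, 157–168.

Logan, B. F. and Shepp, L. A. (1975), Optimal reconstruction of a function from its projections, *Duke Mathematical Journal* 42, 645–659.

Luedtke, J., Namazifar, M. and Linderoth, J. (2012), Some results on the strength of relaxations of multilinear functions, *Mathematical Programming* 136, 325–351.

Pinkus, A. (2015), *Ridge Functions*. Cambridge University Press, Cambridge.

Ranestad, K. and Schreyer, F.-O. (2011), On the rank of a symmetric form, *Journal of Algebra* 346, 340–342.

Shapira, I. (2023), Expressivity of shallow and deep neural networks for polynomial approximation, arXiv:2303.03544.

Smith, E. M. B. and Pantelides, C. C. (1999), A symbolic reformulation/spatial branch-and-bound algorithm for the global optimisation of nonconvex MINLPs, *Computers and Chemical Engineering* 23, 457–478.
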